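# How Close Can Spline αBB Underestimators Come to the Convex Envelope? An Exponential Law for Cubic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the degree of a polynomial limits the quality of its spline αBB underestimators over a box. Quality is measured by the maximum separation distance, divided by that of the convex envelope. The knots and α values are chosen optimally, with no limit on the number of knots. For cubic polynomials in $n$ variables the worst ratio is shown to be finite and of size $2^{\Theta(n)}$. The lower bound, $2^{n/3}/7$, comes from an explicit polynomial and holds for every separable perturbation, concave or not. The upper bound is independent of the coefficients, and no such bound exists for the classical αBB underestimator. Large ratios require a wide range of function values, and this dependence is also quantified. For $n\ge2$, cubics lie between two other regimes: known semidefinite programming bounds give the ratio $\Theta(\log n)$ for quadratics, while for quartics the ratio is unbounded.

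**Key words:** αBB, Convex envelope, Cubic polynomials, Global optimization, Splines

## 1. Introduction

The subject of this paper is the accuracy that can be reached by convex underestimators of the form

$$\phi(x)=f(x)-q(x),\qquad q(x)=\sum_{i=1}^n q_i(x_i)\ge0, \tag{1}$$

over a box $\mathbf x\subset\mathbb R^n$. In the classical αBB method (Maranas and Floudas, 1994; Adjiman et al., 1998) each $q_i$ is a concave parabola. Akrotirianakis and Floudas (2004) used exponential terms instead. Meyer and Floudas (2005) took $q_i$ to be a quadratic spline, whose curvature can follow that of $f$ along each coordinate, and also admitted nonconcave splines.

Meyer and Floudas presented αBB as an approximation to the problem of finding the smallest $q\ge0$ for which $f-q$ is convex. Without separability, this problem is solved by the convex envelope. They observed that their underestimator sometimes comes close to the envelope. Further knots and sharper Hessian bounds can tighten it, but neither removes the separability in (1). We ask how large a loss remains after all such improvements have been made.

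Gounaris and Floudas (2008a, b) recovered univariate envelopes by a piecewise use of αBB, and extended their construction to several variables. Skjäl et al. (2012) introduced nondiagonal quadratic perturbations, and Lasserre and Thanh (2013) computed convex polynomial underestimators by semidefinite programming. In several variables these methods leave the class (1), and so do not determine its limits.

The closest worst-case results concern quadratics. Boland et al. (2017) showed that the worst ratio of the McCormick gap to the convex hull gap of a bilinear function has order $\sqrt n$. The best diagonal perturbation of a quadratic solves a semidefinite program, whose worst ratio has order $\log n$ (Nemirovski et al., 1999; Alon et al., 2006). A quadratic has a constant Hessian, however, and splines bring no gain for it. Degree three is the first case in which the knots matter, and we know of no earlier bound for it.

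We prove that a cubic always has a spline underestimator whose maximum separation is within a factor $2^{O(n)}$ of that of its envelope, and that an exponential factor is unavoidable. The results concern one underestimator on one box, without branching or auxiliary variables. The upper bounds refer to the best α values, which interval Gerschgorin estimates need not find.

Section 2 states the results and Section 3 illustrates the geometry behind them. The lower bound is constructed in Section 4 and the upper bound is proven in Section 5. Section 6 treats the influence of the range of $f$, and Section 7 the other degrees.

## 2. The Best α Spline Underestimator

Let $f$ be continuous on a compact convex set. The maximum separation between $f$ and its convex envelope is

$$\delta(f):=\max\Big\{f\Big(\sum_j\theta_jx^j\Big)-\sum_j\theta_jf(x^j)\Big\}, \tag{2}$$

where the maximum is over all convex combinations of points of the set. This quantity does not increase when a convex function is added to $f$, when the domain is restricted, or when $f$ is composed with an affine map into its domain. If $0\le f-\phi\le c$ for a convex $\phi$, then $\delta(f)\le c$. We write $\operatorname{osc}f:=\sup f-\inf f$, so that $\delta(f)\le\operatorname{osc}f$.

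An *α spline* on a box is a sum $q=\sum_iq_i(x_i)$ in which each $q_i$ is continuously differentiable, vanishes at both ends of its interval, and has a constant second derivative $-2\alpha_i^k\le0$ on each of finitely many subintervals. Define

$$S(f):=\inf\{\max q:\ q\text{ is an α spline and }f-q\text{ is convex}\},$$

$$S_*(f):=\inf\{\sup q:\ q\text{ is any function of the form (1) and }f-q\text{ is convex}\}.$$

Then $\delta\le S_*\le S$. We prove upper bounds for $S$ and lower bounds for $S_*$. Both therefore apply to every intermediate class, including that obtained by admitting the nonconcave splines of Meyer and Floudas.

Let $R(n,d)$ and $R_*(n,d)$ be the suprema of $S/\delta$ and $S_*/\delta$ over polynomials of degree at most $d$ that are nonconvex on $[0,1]^n$. Rescaling the coordinates shows that every full-dimensional box gives the same values. Adding unused variables shows that both are nondecreasing in $n$.

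**THEOREM 2.1.** *For every $n\ge1$,*

$$\tfrac17\,2^{n/3}\le R_*(n,3)\le R(n,3)\le 3^{108n}.$$

The constants have not been optimized. The next theorem shows that an exponential ratio requires $\operatorname{osc}f/\delta(f)$ to be doubly exponential in $n$. It also gives the exact order over a wide interval of smaller values.

**THEOREM 2.2.** *Every nonconvex polynomial $f$ of degree at most three on an $n$-dimensional box satisfies*

$$\frac{S(f)}{\delta(f)}\le n\Big(10+2\ln\frac{\operatorname{osc}f}{\delta(f)}\Big).$$

*There is an absolute constant $c>0$ such that, whenever $n\ge40$ and $n^{100}\le\Gamma\le2^{2^{n/4}}$, some nonconvex cubic has $\operatorname{osc}f\le\Gamma\,\delta(f)$ and $S_*(f)/\delta(f)\ge c\,n\ln\Gamma$.*

The remaining degrees are simpler. Part (a) below is a consequence of known results.

**PROPOSITION 2.3.** *Let $n\ge2$.*

(a) *$R_*(n,2)=R(n,2)=\Theta(\log n)$.*

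(b) *For $d\ge4$, $R_*(n,d)=\infty$. Every polynomial of degree at most $d$ on a box satisfies $S(f)\le C_{n,d}\sqrt{\delta(f)\operatorname{osc}f}$. Under the normalization $\operatorname{osc}f\le1$, the exponent $1/2$ of $\delta(f)$ cannot be increased, even for $S_*$.*

Throughout, $H(x):=\nabla^2f(x)$. For a symmetric matrix $A$ we write $A(u,w):=u^TAw$ and $A[u]:=u^TAu$. Absolute values and inequalities of vectors are taken componentwise. On the unit box, put $\varrho(t):=\min\{t,1-t\}$, and let $x^\tau$ be the projection of $x$ onto $[\tau,1-\tau]^n$.

The upper bounds for degree three and higher use the following passage from a curvature profile to a spline.

**LEMMA 2.4.** *Let $f$ be $C^2$ on $[0,1]^n$, and let $a:(0,\frac12]\to[0,\infty)$ be continuous and nonincreasing. If $H(x)+\operatorname{diag}\big(a(\varrho(x_i))\big)\succeq0$ on $(0,1)^n$, then*

$$S(f)\le n\int_0^{1/2}t\,a(t)\,dt.$$

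*Proof.* Given $\varepsilon>0$, choose $\tau>0$ so that $\|H(x)-H(x^\tau)\|\le\varepsilon$ for all $x$. The matrix inequality then holds on the closed box for the continuous profile $a(\max\{t,\tau\})+\varepsilon$. Majorize this profile by a step function $\tilde a\le a+2\varepsilon$, and let $q$ be the α spline with $-q_i''(t)=\tilde a(\varrho(t))$.

The function $f-q$ is continuously differentiable and is convex on every cell of the knot grid. Its derivative along any segment is thus nondecreasing, so it is convex. By symmetry, $\max q_i=q_i(\frac12)=\int_0^{1/2}t\,\tilde a(t)\,dt$. Let $\varepsilon\to0$. □

## 3. Geometric Interpretation

**Illustration 1:** Let $g(s):=s^3-30s^2$ for $s\ge0$. Replacing $g$ on $[0,15]$ by its tangent $-225s$ gives a convex function. On that interval the difference is $s(s-15)^2$, whose maximum is $500$. Hence

$$\delta(g)\le500\quad\text{on every compact subinterval of }[0,\infty). \tag{3}$$

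Now take $f(x)=x^3-30\varepsilon x^2$ on $[0,1]$, with $0<\varepsilon\le1/15$. By scaling, $\delta(f)=500\varepsilon^3$. The classical underestimator needs $\alpha\ge30\varepsilon$, so its separation is at least $7.5\varepsilon$. Its ratio to $\delta(f)$ is therefore unbounded, even for univariate cubics. The spline with $\alpha=30\varepsilon$ on $[0,10\varepsilon]$ and $\alpha=0$ elsewhere has separation at most $\int_0^{10\varepsilon}60\varepsilon t\,dt=6\delta(f)$.

A spline can thus repair nonconvexity near the boundary at a relative cost that is independent of the scale $\varepsilon$. In several variables, different parts of the box may require repairs at different scales of the same coordinate. The envelope can treat these parts independently, whereas one function $q_i$ must serve all of them. Sections 4 and 5 estimate how many scales a cubic can make necessary.

**Illustration 2:** A quartic can confine its nonconvexity to a thin diagonal strip. Let $N\ge2$ be even, let $\varepsilon=2/N$, and put

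$$f(x_1,x_2)=\big((x_1-x_2)^2-\varepsilon^2\big)^2\quad\text{on }[0,1]^2.$$

The convex function $\max\{(x_1-x_2)^2-\varepsilon^2,0\}^2$ shows that $\delta(f)\le\varepsilon^4$.

Suppose that $f-q$ is convex, with $q$ as in (1), and put $Q_j:=q(j/N,j/N)$. Midpoint convexity at $(j/N,j/N)$, with displacement $(1/N,-1/N)$, gives

$$Q_j-\tfrac12(Q_{j-1}+Q_{j+1})\ge\varepsilon^4,\qquad 0<j<N,$$

because $q$ is separable. The sequence $Q_j-\varepsilon^4j(N-j)$ is therefore concave, and it is nonnegative at both ends. Taking $j=N/2$ yields $S_*(f)\ge\varepsilon^2$.

## 4. A Cubic with Exponentially Many Scales

In this section $k$ variables are used to select among $2^k$ differently scaled copies of the function $g$ of Illustration 1. The selection is made by a quadratic form whose coefficients are affine in these variables, with a large convex quadratic absorbing the mixed derivatives. Ahmadi and Hall (2020) used that device to prove that convexity of a cubic over a box is NP-hard to decide.

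### 4.1. THE CONSTRUCTION

Fix integers $k,r\ge1$, and set

$$T:=2^k,\qquad U:=r\,32^T,\qquad W:=rU.$$

For $1\le j\le k$, let $c_j:=4^{2^{j-1}}$ and $c_{k+j}:=2^{2^{j-1}}$. All these numbers are at most $2^T$. For $y=(y_0,\dots,y_{2k})\in[0,W]^{2k+1}$ and $z\in[0,1]^k$, with the convention $z_{k+j}:=z_j$, define

$$h(y):=y_0^2\,y_{2k}-30\,y_0y_k,$$

$$P_z(y):=\sum_{j=1}^{2k}\Big((1-z_j)(y_j-y_{j-1})^2+z_j(y_j-c_jy_{j-1})^2\Big),$$

$$F(y,z):=h(y)+W^7P_z(y)+W^{20}\sum_{j=1}^kz_j^2.$$

Let $f_{k,r}$ be obtained from $F$ by substituting

$$y_0=u_1+\dots+u_r,\qquad y_{2k}=w_1+\dots+w_r.$$

The variables $u_i$, $w_i$ and $y_1,\dots,y_{2k-1}$ range over $[0,U]$, and $z$ ranges over $[0,1]^k$. Thus $f_{k,r}$ is a cubic with integer coefficients in $2r+3k-1$ variables.

For $z\in\{0,1\}^k$, put $m:=\sum_{j=1}^k2^{j-1}z_j$. This integer takes each value in $\{0,\dots,T-1\}$ once. The kernel of $P_z$ is spanned by the positive, nondecreasing vector $\lambda$ given by

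$$\lambda_0=2^{-m},\qquad\lambda_j=c_j^{z_j}\lambda_{j-1}.$$

We have $\lambda_k=2^m$ and $\lambda_{2k}=4^m$, so that, for every $m$,

$$\lambda_0^2\lambda_{2k}=\lambda_0\lambda_k=1. \tag{4}$$

### 4.2. SEPARATION OF THE CONVEX ENVELOPE

Lemma 4.1 shows that a steep convex quadratic confines the calculation of $\delta$ to the translates of its kernel. It is applied twice in Proposition 4.2.

**LEMMA 4.1.** *Let $\psi$ be $\ell$-Lipschitz in the maximum norm on a compact convex set $X$, and let $Q$ be a positive semidefinite quadratic form. Write $X_x:=X\cap(x+\ker Q)$. Suppose that $\delta(\psi|_{X_x})\le\delta_0$ for all $x\in X$. Suppose also that, for some $c>0$ and all $x,x'\in X$, there is $\hat x\in X_x$ with $\|x'-\hat x\|_\infty^2\le c\,Q(x'-x)$. Then*

$$\delta(\psi+Q)\le\delta_0+c\ell^2.$$

*Proof.* Let $x=\sum_j\theta_jx^j$ be a convex combination. Choose $\hat x^j\in X_x$ for each $x^j$ as in the hypothesis, and put $e_j:=\|x^j-\hat x^j\|_\infty$. The point $\sum_j\theta_j\hat x^j$ is within $\sum_j\theta_je_j$ of $x$. Hence

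$$\psi(x)-\sum_j\theta_j\psi(x^j)\le\delta_0+2\ell\sum_j\theta_je_j.$$

Moreover,

$$Q(x)-\sum_j\theta_jQ(x^j)=-\sum_j\theta_jQ(x^j-x)\le-\frac1c\sum_j\theta_je_j^2.$$

Add the two inequalities and use $2\ell e-e^2/c\le c\ell^2$. □

**PROPOSITION 4.2.** $\delta(f_{k,r})\le502$.

*Proof.* It suffices to bound $\delta(F)$.

*Binary $z$:* A segment of $[0,W]^{2k+1}$ parallel to $\lambda$ can be written as $t+s\lambda$, with $t\ge0$ and $s\ge0$. By (4), $h(t+s\lambda)$ is the sum of $g(s)$ and a convex quadratic in $s$. By (3), the restriction of $h$ to the segment has $\delta\le500$.

Given $y,y'$ in the box, put $s_j:=(y_j'-y_j)/\lambda_j$. The definition of $P_z$ gives

$$|s_j-s_{j-1}|\le P_z(y'-y)^{1/2}/\lambda_0.$$

Let $s$ be the point of $[\min_js_j,\max_js_j]$ nearest to zero. Each coordinate of $\hat y:=y+s\lambda$ lies between the corresponding coordinates of $y$ and $y'$, so $\hat y$ is in the box. Since $\lambda_j/\lambda_0\le8^T$,

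$$\|y'-\hat y\|_\infty\le2k\,8^TP_z(y'-y)^{1/2}\le W\,P_z(y'-y)^{1/2}.$$

Also $\|\nabla h\|_1\le3W^2+60W\le4W^2$. Lemma 4.1, with $Q=\frac12W^7P_z$ and $c=2W^{-5}$, gives

$$\delta\big(h+\tfrac12W^7P_z\big)\le500+32/W\le501.$$

*Fixed fractional $z$:* Round $z$ to a nearest binary vector $\hat z$. The form $P_z-\frac12P_{\hat z}$ is positive semidefinite. Therefore $\delta(h+W^7P_z)\le501$ as a function of $y$.

*Variable $z$:* Each linear form that is squared in $P_z$ has absolute value at most $2^TW$. The gradient of $P_z(y)$ with respect to $(y,z)$ consequently has $1$-norm at most $4k\,4^TW^2\le W^3/2$. Thus $h+W^7P_z$ is $W^{10}$-Lipschitz in $(y,z)$. Apply Lemma 4.1 with $Q=W^{20}\sum_jz_j^2$ and $c=W^{-20}$. Given $(y,z)$ and $(y',z')$, the required point is $(y',z)$. It follows that $\delta(F)\le502$. □

### 4.3. SEPARATION OF SEPARABLE PERTURBATIONS

A nonconcave perturbation might offset its curvature at one scale by opposite curvature at another. We exclude this by adding three-point inequalities whose terms telescope.

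**PROPOSITION 4.3.** $\delta(f_{k,r})\ge324$ *and* $S_*(f_{k,r})\ge162\,r\,2^k$.

*Proof.* For a univariate function $\psi$, put

$$\Delta\psi:=\psi(4)-\tfrac45\psi(1)-\tfrac15\psi(16).$$

This functional vanishes on affine functions and is nonpositive on convex ones. Direct evaluation gives $\Delta g=324$.

For each $z\in\{0,1\}^k$ and each $i\le r$, consider the segment on which $z$ is fixed and

$$u=s\,2^{-m}e_i,\qquad w=s\,4^me_i,\qquad y_j=(p_j+s)\lambda_j\quad(0<j<2k),\qquad1\le s\le16.$$

Here $e_i$ is a unit coordinate vector. The integers $p_j\in\{0,\dots,J-1\}$, where $J:=3rT$, will be chosen separately for each segment. All these segments lie in the box, since $(J+15)4^T\le U$.

On each segment $P_z$ is constant. By (4), $f_{k,r}$ equals $g(s)$ plus an affine function there. Hence $\Delta f_{k,r}=324$, which proves the first assertion.

Now let $q$ be a bounded function of the form (1) for which $f_{k,r}-q$ is convex. Then $\Delta q\ge324$ on each of the $rT$ segments. We bound the total contribution of each univariate component $\psi$ of $q$ to these inequalities. The components belonging to $z$ contribute zero.

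*The component of $y_j$:* The sum

$$\sum_{p=0}^{J-1}\Big(\psi((p+4)\lambda_j)-\tfrac45\psi((p+1)\lambda_j)-\tfrac15\psi((p+16)\lambda_j)\Big)$$

telescopes to at most $(\frac45\cdot3+\frac15\cdot12)\operatorname{osc}\psi\le5\operatorname{osc}\psi$. Choose $p_j$ so that its term is at most $5\operatorname{osc}\psi/J$. The total over all segments is then at most $2\operatorname{osc}\psi$.

*The component of $u_i$ or $w_i$:* Only the segments with index $i$ contribute. Each contributes

$$\psi(4t)-\tfrac45\psi(t)-\tfrac15\psi(16t)=\chi(t)-\chi(4t),\qquad\chi(t):=\tfrac15\psi(4t)-\tfrac45\psi(t),$$

where $t=2^{-m}$ for $u_i$ and $t=4^m$ for $w_i$. Along a geometric progression of ratio four, these terms sum to at most $\operatorname{osc}\chi\le\operatorname{osc}\psi$. The numbers $4^m$ form one such progression, and the numbers $2^{-m}$ form two. The total is again at most $2\operatorname{osc}\psi$.

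The oscillations of the components add up to $\operatorname{osc}q\le\sup q$. Therefore $324\,rT\le2\sup q$. □

Propositions 4.2 and 4.3 give

$$S_*(f_{k,r})/\delta(f_{k,r})\ge0.32\,r\,2^k. \tag{5}$$

For $n\ge4$, take $r=1$ and $k=\lfloor(n-1)/3\rfloor\ge n/3-1$. This proves the lower bound in Theorem 2.1. For $n\le3$ that bound follows from $S_*\ge\delta$.

## 5. Exponentially Many Scales Suffice

In this section we prove the upper bound in Theorem 2.1. First an inequality for pairs of directions is derived. It is then used to define a finite set of scales and a curvature profile. Finally, a multiple of this profile, bounded in terms of $n$ alone, is shown to convexify $f$.

Let $f$ be nonconvex and of degree at most three on $[0,1]^n$. Since $f(x+u)+f(x-u)-2f(x)=H(x)[u]$, definition (2) gives

$$H(x)[u]\ge-2\delta(f)\qquad\text{whenever }x\pm u\in[0,1]^n. \tag{6}$$

For the rest of the section we normalize $\delta(f)=\frac12$ and put $K:=81^n$.

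### 5.1. PAIRS OF DIRECTIONS

Choose a vertex of the box, and reflect coordinates so that it becomes the origin. In these coordinates write

$$H(x)=-A+\sum_ix_iB_i,\qquad b(u,w):=\sum_i|u_i|\,\big|B_i[w]\big|.$$

To a pair of vectors $(p,p')$ we attach the eight numbers

$$\|p\|_\infty,\ \ \|p'\|_\infty,\ \ |A[p]|,\ \ |A[p']|,\ \ b(p,p),\ \ b(p',p),\ \ b(p,p'),\ \ b(p',p'). \tag{7}$$

**LEMMA 5.1.** *If $|A(p,p')|=3$, then one of the numbers (7) exceeds $1/8$.*

*Proof.* Suppose not, and put $m:=|p|+|p'|$, so that $m\le\frac14$. Inequality (6) applies to $u=p\pm p'$ at both $x=m$ and $x=2m$. At these two points,

$$2|H(x)(p,p')|\le1+H(x)[p]+H(x)[p'].$$

Since $A=H(2m)-2H(m)$, it follows that

$$2|A(p,p')|\le3+3|A[p]|+3|A[p']|+4b(m,p)+4b(m,p')\le3+\tfrac68+\tfrac{16}8<6,$$

a contradiction. □

For $s>0$, the substitution $(p,p')\mapsto(sp,p'/s)$ preserves $A(p,p')$. It multiplies the numbers (7) by powers of $s$ with the respective exponents

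$$1,\ -1,\ 2,\ -2,\ 3,\ 1,\ -1,\ -3. \tag{8}$$

None of these is zero. For the last four, the reason is that a cubic term cannot contain $p$ and $p'$ equally often. This is why a pair of directions singles out only finitely many scales.

### 5.2. THE CURVATURE PROFILE

For $\xi,\zeta\in\mathbb C^n$, expand the adjugate matrix in monomials:

$$\operatorname{adj}\Big(-A+\sum_i\xi_iB_i+\operatorname{diag}(\zeta)\Big)=\sum_\nu(\xi,\zeta)^\nu C_\nu. \tag{9}$$

This polynomial has degree at most $n-1$ in $2n$ variables. The real matrices $C_\nu$ therefore have at most $n\binom{3n-1}{n-1}\le K$ columns in total. A real multiple of one of these columns will be called a *basic vector* of the vertex.

Call a pair $(p,p')$ of basic vectors of the same vertex *critical* if $|A(p,p')|=3$ and one of the numbers (7) equals $1$. Let $\Lambda$ consist of the number $1$ and all nonzero values $|p_j|$, taken over all critical pairs at all vertices. By (8), an ordered pair of columns gives at most eight critical pairs, up to signs. Hence

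$$|\Lambda|\le1+8n\,2^nK^2\le K^3.$$

Define

$$a(t):=\sum_{\sigma\in\Lambda}\frac{\sigma}{t(t+\sigma)^2},\qquad t>0.$$

This function is positive and decreasing, and it satisfies

$$\int_0^\infty t\,a(t)\,dt=|\Lambda|,\qquad a(t/2)\le8a(t),\qquad t^2a(t)\ge\frac14\min\Big\{\frac t\sigma,\frac\sigma t\Big\}\quad(\sigma\in\Lambda). \tag{10}$$

Put $D(x):=\operatorname{diag}\big(a(\varrho(x_i))\big)$. Let $\kappa$ be the least number for which $H(x)+\kappa D(x)\succeq0$ throughout $(0,1)^n$. It is finite because $H$ is bounded and $D(x)\succeq a(\frac12)I$. It is positive because $f$ is nonconvex.

### 5.3. CONVEXITY OF THE UNDERESTIMATOR

Lemma 5.2 splits a nearly worst direction into basic vectors of controlled size. Proposition 5.3 then uses Lemma 5.1 to bound $\kappa$.

**LEMMA 5.2.** *In the coordinates of some vertex, there are a point $x\in(0,\frac12]^n$ and basic vectors $p^1,\dots,p^L$, with $L\le K$, that have the following properties.*

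(i) $A\big[\sum_lp^l\big]\ge\frac34$.

(ii) *For each $l$, the numbers $\kappa D(x)[p^l]$, $|A[p^l]|$ and $b(x,p^l)$ are at most $K$.*

(iii) *The sum $w$ of any subfamily of these vectors satisfies $b(x,w)\le K^3$.*

*Proof.* Let $\eta:=10^{-4}$. By the definition of $\kappa$, there are an interior point $x$ and a vector $v$ with

$$\kappa D(x)[v]=1,\qquad H(x)[v]\le-1+\eta.$$

Take as origin a vertex that minimizes the affine function $H(\cdot)[v]$. Then $B_i[v]\ge0$ for all $i$. Replacing each $x_i$ by $\varrho(x_i)$ preserves $D(x)$ and does not increase $H(x)[v]$. We may thus assume that $x\in(0,\frac12]^n$. We also have $A[v]\ge-H(x)[v]\ge1-\eta$.

*A local norm:* Write $D:=D(x)$ and set

$$N:=H(x)+\kappa D,\qquad G:=N+7\kappa D,\qquad\|u\|_G:=G[u]^{1/2}.$$

Then $0\preceq N\preceq G$, $N[v]\le\eta$, and $0\prec7\kappa D\preceq G$.

We compare Hessians at nearby points, in the spirit of the theory of self-concordant barriers (Nesterov and Nemirovskii, 1994). For $\theta\in[-1,1]^n$, the point with coordinates $x_i'=(1+\theta_i/2)x_i$ satisfies $\varrho(x_i')\ge x_i/2$. By (10), $H(x')\succeq-8\kappa D$. Applying this to $\theta$ and $-\theta$ gives

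$$-2G\preceq\sum_i\theta_ix_iB_i\preceq2G. \tag{11}$$

Since $A=\sum_ix_iB_i-G+8\kappa D$, we obtain, for all $u$,

$$-3G\preceq A\preceq3G,\qquad b(x,u)\le2\|u\|_G^2. \tag{12}$$

*Adjustment of $v$:* Put

$$v':=7\kappa G^{-1}Dv=v-G^{-1}Nv.$$

The relation $0\preceq N\preceq G$ implies $\|v'\|_G\le\|v\|_G\le3$ and $\|v-v'\|_G^2\le N[v]\le\eta$. By (12),

$$A[v']\ge1-\eta-18\sqrt\eta\ge\tfrac34.$$

*Decomposition of $v'$:* At $\xi=x$ and $\zeta_i=8\kappa D_{ii}$, the matrix inside the adjugate in (9) is $G$. Let $V_\nu$ be the $\nu$th term of (9) at this point, divided by $\det G$. Then $\sum_\nu V_\nu=G^{-1}$.

For complex numbers $\theta_i,\theta_i'$ of modulus one, consider

$$M:=-A+\sum_i\theta_ix_iB_i+8\kappa\operatorname{diag}(\theta')D.$$

The spectral norm of $G^{-1/2}MG^{-1/2}$ is at most $3+4+2=9$. The first contribution comes from (12). The second comes from (11), applied to real and imaginary parts. The third comes from $8\kappa D\preceq2G$.

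The singular values of an adjugate are products of $n-1$ singular values of the original matrix. Hence

$$\operatorname{adj}\big(G^{-1/2}MG^{-1/2}\big)=\sum_\nu(\theta,\theta')^\nu\,G^{1/2}V_\nu G^{1/2}$$

has norm at most $9^{n-1}$ on the whole torus. Its Fourier coefficients obey the same bound:

$$\|G^{1/2}V_\nu G^{1/2}\|\le9^{n-1}.$$

Let the $p^l$ be the vectors $7\kappa D_{ii}v_i\,V_\nu e_i$, indexed by $\nu$ and $i$. They are basic, there are at most $K$ of them, and their sum is $v'$. This proves (i).

Since $(G^{-1})_{ii}\le(7\kappa D_{ii})^{-1}$,

$$\|p^l\|_G^2\le81^{n-1}\cdot7\kappa D_{ii}v_i^2\le7\cdot81^{n-1}\le K/3.$$

Properties (ii) and (iii) now follow from (12), the relation $\kappa D\preceq G$, and the triangle inequality. □

**PROPOSITION 5.3.** $\kappa\le4K^{23}$.

*Proof.* Take $x$ and the $p^l$ from Lemma 5.2. Call $p^l$ *active* if $|A(p^l,p^{l'})|\ge1/(4K^2)$ for some $l'$, possibly equal to $l$. In that case $p^{l'}$ is also active.

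Let $w$ be the sum of the active vectors. In the expansion of $A[\sum_lp^l]$, the terms containing an inactive vector have total absolute value at most $\frac14$. Thus $A[w]\ge\frac12$. Put

$$\mu:=\max\{|p_j^l|/x_j:\ p^l\text{ active},\ 1\le j\le n\}.$$

*A lower bound on $\mu$:* At the point $x':=x/(8K^3)$, property (iii) gives

$$H(x')[2w]\le-2+\tfrac12<-1.$$

By (6), the inequality $|2w|\le x'$ must fail in some coordinate. Since $|w|\le K\mu x$,

$$\mu>\frac1{16K^4}\ge K^{-5}. \tag{13}$$

*A nearby scale:* Choose an active vector $p$ and an index $j$ with $|p_j|=\mu x_j$. Choose an active $p'$ with $|A(p,p')|\ge1/(4K^2)$, and put $t:=3/|A(p,p')|\le K^3$.

Consider the numbers (7) for the pair $(p,tp')$. We have $|p|,|p'|\le\mu x$. Together with (ii), this bounds the first two numbers by $K^3\mu$, the next two by $K^7$, and the last four by $K^{10}\mu$. By (13), all eight are at most $K^{12}\mu$, and $K^{12}\mu\ge8$.

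By Lemma 5.1, one of the eight exceeds $1/8$. Its exponent in (8) is a nonzero integer. There is consequently an $s>0$ such that $(sp,tp'/s)$ is critical and

$$\max\{s,1/s\}\le K^{12}\mu.$$

The number $\sigma:=s|p_j|=s\mu x_j$ then belongs to $\Lambda$. Using (13) again,

$$\max\Big\{\frac\sigma{x_j},\frac{x_j}\sigma\Big\}\le K^{12}\mu\max\{\mu,1/\mu\}\le K^{22}\mu^2.$$

Finally, (ii) and (10) give

$$K\ge\kappa\,a(x_j)p_j^2=\kappa\mu^2x_j^2a(x_j)\ge\frac{\kappa}{4K^{22}}.\qquad\square$$

Lemma 2.4, applied to the profile $\kappa a$, yields $S(f)\le n\kappa|\Lambda|\le4nK^{26}$. Since $\delta(f)=\frac12$,

$$S(f)/\delta(f)\le8nK^{26}\le K^{27}=3^{108n}.$$

This completes the proof of Theorem 2.1.

## 6. Dependence on the Range of the Function

When the range of $f$ is moderate, it is cheaper to cover every scale above a cutoff. The resulting perturbation is a spline approximation to a truncated logarithmic barrier.

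*Proof of Theorem 2.2.* We work on the unit box and write $\delta:=\delta(f)$ and $\Omega:=\operatorname{osc}f$.

*Upper bound:* If $\sum_iu_i^2/\varrho(x_i)^2=1$, then $x\pm u$ lies in the box. Hence (6) gives

$$H(x)+2\delta\operatorname{diag}\big(\varrho(x_i)^{-2}\big)\succeq0.$$

The third derivative $f'''(u,v,w)$ is constant and equals the corresponding mixed central difference. When $u,v,w$ have maximum norm at most $\frac13$, this difference can be taken about the center of the box. It then consists of four values of $f$ on the box minus four others. Therefore, for all $u,v,w$,

$$|f'''(u,v,w)|\le108\,\Omega\,\|u\|_\infty\|v\|_\infty\|w\|_\infty.$$

With $\tau:=\delta/(108\Omega)$, it follows that $\|H(x)-H(x^\tau)\|\le\delta$. Lemma 2.4 applies to the profile $2\delta/\max\{t,\tau\}^2+\delta$, and gives

$$S(f)\le n\delta\Big(\frac98+2\ln\frac{54\Omega}\delta\Big)\le n\delta\Big(10+2\ln\frac\Omega\delta\Big).$$

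*Lower bound:* The definition of $F$ shows that

$$\operatorname{osc}f_{k,r}\le W^{21}=r^{42}\,2^{105\cdot2^k}.$$

Take $r=\lfloor n/8\rfloor$, and let $k$ be the largest integer with $2^{210\cdot2^k}\le\Gamma$. The assumptions on $\Gamma$ give $1\le k\le n/4$ and $r^{42}\le\sqrt\Gamma$. Thus $f_{k,r}$ has at most $n$ variables, and $\operatorname{osc}f_{k,r}\le\Gamma\le\Gamma\,\delta(f_{k,r})$ by Proposition 4.3. By maximality, $2^k>(\log_2\Gamma)/420$. The assertion follows from (5). □

## 7. Polynomials of Other Degrees

### 7.1. QUADRATICS

For a symmetric $n\times n$ matrix $A$, with $n\ge2$, put

$$m(A):=\max_{x\in[-1,1]^n}A[x],$$

$$\operatorname{sdp}(A):=\max\{\operatorname{tr}AX:X\succeq0,\ X_{ii}\le1\}=\min\Big\{\sum_i\alpha_i:\alpha\ge0,\ \operatorname{diag}(\alpha)\succeq A\Big\}.$$

The last equality is semidefinite programming duality. We use two published facts, in which $C,c>0$ are absolute constants.

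- For every $A$, $\operatorname{sdp}(A)\le C\,m(A)\log n$ (Nemirovski et al., 1999).
- For some nonzero $A$ with zero diagonal, $\operatorname{sdp}(A)\ge c\,m(A)\log n$ (Alon et al., 2006). For such a matrix, $m(A)$ is attained on $\{-1,1\}^n$.

*Proof of Proposition 2.3(a).* Affine terms are irrelevant, so let $f(x)=-A[x]$ on $[-1,1]^n$. The expression maximized in (2) equals $\frac12\sum_{j,l}\theta_j\theta_lA[x^j-x^l]$, which is at most $2m(A)$. A pair of opposite points gives the value $m(A)$. Hence $m(A)\le\delta(f)\le2m(A)$. The classical perturbation $\sum_i\alpha_i(1-x_i^2)$ shows that $S(f)\le\operatorname{sdp}(A)$.

Conversely, let $f-q$ be convex, with $q$ bounded and of the form (1). Fix $0<t<1$. Convolution with a narrow, symmetric product mollifier makes $q$ smooth on $[-t,t]^n$. It preserves separability and the convexity of $f-q$, changes $f$ only by a constant, and does not increase any $\operatorname{osc}q_i$.

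Average the inequality $\operatorname{diag}(-q_i''(x_i))\succeq2A$ against the probability density $\prod_i\big((t-|x_i|)/t^2\big)$. The $i$th diagonal entry becomes

$$\big(2q_i(0)-q_i(t)-q_i(-t)\big)/t^2\le2\operatorname{osc}q_i/t^2.$$

Letting $t\to1$ gives $\operatorname{diag}(\operatorname{osc}q_i)\succeq A$ for the original $q$. Hence $\sup q\ge\operatorname{sdp}(A)$. Thus $S_*(f)=S(f)=\operatorname{sdp}(A)$, and the two quoted facts complete the proof. □

### 7.2. DEGREE FOUR AND HIGHER

*Proof of Proposition 2.3(b).* The quartics of Illustration 2 satisfy $\operatorname{osc}f\le1$, $0<\delta(f)\le\varepsilon^4$ and $S_*(f)\ge\varepsilon^2$, with $\varepsilon$ arbitrarily small. This proves that $R_*(n,d)=\infty$ and that the exponent $1/2$ cannot be increased.

For the upper bound, work on the unit box with the notation of Section 6, and assume $\delta>0$. Let $C$ denote constants that depend only on $n$ and $d$. By equivalence of norms on polynomials modulo constants, the third and fourth derivatives of $f$ are bounded by $C\Omega$. Taylor's formula therefore replaces (6) by

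$$H(x)[u]\ge-2\delta-C\Omega\|u\|_2^4.$$

If $\sum_iu_i^2\big(\varrho(x_i)^{-2}+\sqrt{\Omega/\delta}\big)=1$, then $x\pm u$ lies in the box and the right side is at least $-C\delta$. Hence

$$H(x)+C\operatorname{diag}\big(\delta\,\varrho(x_i)^{-2}+\sqrt{\delta\Omega}\big)\succeq0.$$

For $\tau:=\delta/(2\Omega)$ we have $\|H(x)-H(x^\tau)\|\le C\delta\le C\sqrt{\delta\Omega}$. Lemma 2.4, with the profile $C\big(\delta/\max\{t,\tau\}^2+\sqrt{\delta\Omega}\big)$, gives

$$S(f)\le C\Big(\delta+\delta\ln\frac\Omega\delta+\sqrt{\delta\Omega}\Big)\le C\sqrt{\delta\Omega}.\qquad\square$$

## 8. Conclusion

In $n\ge2$ variables, the worst ratio between the maximum separations of the best spline αBB underestimator and of the convex envelope is $\Theta(\log n)$ for quadratics, $2^{\Theta(n)}$ for cubics, and infinite from degree four onwards. Degree three is thus the only degree at which passing from parabolas to splines turns an unbounded ratio into a bounded one.

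The lower bounds hold for all separable perturbations. They cannot be overcome by adding knots, sharpening Hessian estimates, admitting negative α values, or changing the univariate functional form. The exact base of the exponential for cubics remains undetermined.
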